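# Any entangled state, with shared randomness, can fake a near-maximal causal influence in the teleportation scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gachechiladze, Miklin and Chaves showed that a quantum common cause can make the classical instrumental bound overestimate the average causal effect (ACE) by $3-2\sqrt2\approx0.17$, on data that have a classical model. They proposed to study instruments and outcomes that are quantum systems, as in teleportation. We determine how large the error can be in that scenario, for a binary treatment and with trusted preparation of the instrument and measurement of the outcome. For every finite-dimensional entangled state, supplemented by a shared classical trit, we construct an experiment in which the treatment has no influence at all. Its data have a classical model, yet every such model has ACE at least $1-\varepsilon$. The dimensions do not depend on $\varepsilon$. Without shared randomness, every entangled state still gives some violation, and every pure entangled state gives a near-maximal one. The algebraic maximum $1$ is never attained: when the data are known up to an error $\eta$, the largest certifiable violation over all quantum models is $1-\Theta(\sqrt\eta)$.

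*Introduction—* An instrument $X$ allows one to bound the influence of a treatment $A$ on an outcome $B$ despite a hidden common cause. The sharp bounds of Balke and Pearl [1] assume that this cause is classical. Gachechiladze, Miklin and Chaves [2] showed that every pure entangled state violates them. This happens already for binary variables, where the observed data always have a classical model [3] and so give no warning. The violation is at most $3-2\sqrt2$ on a scale from $0$ to $1$, and many mixed entangled states give none.

The effect has since been observed [4] and extended to more instrument values [5] and to general observational-interventional inequalities [6]. With classical observed variables, these experiments are projections of Bell experiments [2,7], so Bell-local states cannot produce it. Reference [2] closes by proposing to make further variables quantum, with teleportation as the first example.

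Several ingredients of that extension exist. Nery *et al.* [8] defined classical common-cause models for a quantum outcome. Poderini *et al.* [6] added interventions to these models and found nonclassicality with a binary instrument. Hutter *et al.* [9] measured causal effects by the trace distance, and studied the influence of the teleportation input on the output. In a setting related to Buscemi's quantum-input games [10], Cavalcanti, Skrzypczyk and Šupić [11] proved that every entangled state gives nonclassical teleportation data. Those data exclude a classical common cause outright. This leaves open the question of Ref. [2]: how wrong can classical causal inference be on data that *do* have a classical model?

We show that, for a binary treatment, the error can be arbitrarily close to $1$. Given shared randomness, every finite-dimensional entangled state achieves this, including Bell-local and bound entangled states. The receiver does not even need to be told the treatment. We then examine which resources can be dropped, and find the optimal order of the trade-off between violation and precision.

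*Quantifying causality in the teleportation scenario—* Throughout, all systems are finite-dimensional and the treatment is a bit $a$. Alice and Bob share a state $\rho$ on $A'B'$, with marginals $\rho_A$ and $\rho_B$. Alice receives the instrument $X$ in a known state $\xi$ and obtains $a$ from a POVM $(M_0,M_1)$ on $XA'$. Bob applies a channel $\mathcal N_a$ from $B'$ to the outcome $B$. Tomography gives the *process* $J=(J_0,J_1)$, defined by

$$
\mathcal E_a(\xi)=\mathcal N_a\big(\operatorname{tr}_{XA'}[(M_a\otimes I)(\xi\otimes\rho)]\big)=\operatorname{tr}_X[(\xi^T\otimes I)J_a]. \tag{1}
$$

The intervention $do(a)$ would produce the *do-state* $\sigma_a=\mathcal N_a(\rho_B)$. Following Ref. [9], we set

$$
\mathrm{ACE}=\tfrac12\|\sigma_0-\sigma_1\|_1 .
$$

For a binary classical outcome this is the measure of Ref. [2]. Its value in the quantum model is denoted qACE. We call the model *arrow-free* if $\mathcal N_0=\mathcal N_1$, in which case $\mathrm{qACE}=0$.

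In a *classical model* the common cause is a random variable $\lambda$, while the local operations remain quantum:

$$
J_a=\sum_\lambda E_{a|\lambda}\otimes\tau_{a|\lambda},\qquad \sigma_a=\sum_\lambda\tau_{a|\lambda}. \tag{2}
$$

Here $(E_{0|\lambda},E_{1|\lambda})$ is Alice's transposed POVM. The operators $\tau_{a|\lambda}\ge0$ are Bob's outputs, weighted so that $\operatorname{tr}\tau_{0|\lambda}=\operatorname{tr}\tau_{1|\lambda}=p(\lambda)$.

A process is *observably classical* if it has such a model. The sharp classical bound, cACE, is then the least ACE among its classical models, and the *violation* is

$$
v=\mathrm{cACE}-\mathrm{qACE}.
$$

We speak of a violation only for observably classical processes.

To allow for finite precision, we measure the distance between processes by $\max_\xi\frac12\sum_a\|\mathcal E_a(\xi)-\mathcal E'_a(\xi)\|_1$. We define $v_\eta$ in the same way as $v$, but minimize over all classical models whose process is within distance $\eta$ of $J$.

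*Violations with an arbitrary entangled source—* A separable state gives a classical model with the same process and do-states, so $v\le0$. Our main result covers all other states.

**Result 1.** *Let $\rho$ be an entangled state on $\mathbb C^d\otimes\mathbb C^{d'}$, and let $\varepsilon>0$. There is an arrow-free model, with common cause $\rho$ and a shared classical trit, whose process is observably classical and has*

$$
\mathrm{cACE}\ge1-\varepsilon .
$$

*Its instrument has dimension at most $d+1$ and its outcome has dimension at most $d'+1$. For all small $\eta>0$, such a model achieves $v_\eta\ge1-C_\rho\,\eta^{1/3}$, where $C_\rho$ depends only on $\rho$.*

The proof is in Appendix A. To see the idea, suppose that two inputs each give $a=0$ with probability $1/2$ and then leave Bob in slightly different *pure* states. No value of $\lambda$ can give $a=0$ for both inputs. Every $\lambda$ therefore meets both treatments, and a classical model must attribute the whole correlation between $A$ and $B$ to causation.

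A noisy source does not produce pure states. We instead arrange that the two blocks of $J_0$, for "no probe" and "probe sent", are

$$
|u\rangle\langle u|\qquad\text{and}\qquad I\otimes|\phi\rangle\langle\phi|+t\,(\rho+r\,I\otimes I).
$$

The vectors $u$ and $\phi$ are almost parallel, and $r$ is the least amount of white noise that makes $\rho$ separable [12]. The term $t\rho$ comes from a partial Bell measurement, as in Ref. [11]. A classical model must spend all the noise on hiding the entanglement, so for it the two vectors behave like distinct pure states. The quantum model can use the same noise to turn $\phi$ into $u$.

Shared randomness can be removed in two cases, both proved in Appendix B.

**Result 2.** *Suppose that the common cause is one copy of $\rho$, with no shared randomness.*

*(i) Every entangled $\rho$ gives an observably classical process with $\mathrm{qACE}=0<\mathrm{cACE}$.*

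*(ii) For every pure entangled $\rho$ and every $\varepsilon>0$, an arrow-free model has $v\ge1-\varepsilon$. The instrument is classical, with a number of values depending on $\rho$ and $\varepsilon$, and Bob's channel is an erasure channel.*

*Violations with a classical instrument or outcome—* Result 1 needs both $X$ and $B$ to be quantum. Recall that measurements *steer* the other party if its conditional states cannot be written as $\sum_\lambda p(a|x,\lambda)\tau_\lambda$ with $\tau_\lambda\ge0$ [13].

**Result 3.** *Allow shared randomness.*

*(i) With a classical instrument and a quantum outcome, $\rho$ can give $v>0$ if and only if Alice can steer Bob with finitely many two-outcome measurements. An arrow-free model then suffices.*

*(ii) With a classical outcome, arrow-free models have $v=0$. Other models can have $v>0$ only if Bob can steer Alice with two measurements.*

See Appendix C for the proof. Let $\Phi$ denote the maximally entangled state. The two-qubit state $V\Phi+(1-V)I/4$ is entangled for $V>1/3$, and unsteerable by arbitrary POVMs for $V\le1/2$ [14]. In this interval its violation approaches $1$ when both $X$ and $B$ are quantum, and vanishes when either is classical.

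Incompatible measurements always steer a maximally entangled state [15]. By (i), every finite incompatible family of two-outcome POVMs for Alice therefore leads to a violation, once a quantum outcome, shared randomness and a trivial extra setting are allowed. The corresponding result of Ref. [2] covers projective qubit measurements.

*The largest violation at finite precision—* Near-maximal violations require accurate data. The next result, proved in Appendix D, shows that this is unavoidable and gives the order of the accuracy needed.

**Result 4.** *Every quantum model with a binary treatment and an observably classical process, in any finite dimensions, satisfies $v<1$ and*

$$
v_\eta\le1-\sqrt{2\eta}+\eta .
$$

*For $0<\eta\le1/3$, an arrow-free model with one ebit, a binary classical instrument and a qubit outcome attains*

$$
v_\eta\ge1-\sqrt{8\eta}.
$$

The upper bound uses only the no-signaling constraint $J_a\le I\otimes\sigma_a$. It thus also holds for post-quantum sources that obey this constraint.

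For a noisy ebit of visibility $1/3\le V<1$, the same example gives

$$
v\ge1-\sqrt{2(1-V^2)}. \tag{3}
$$

This exceeds $0.8$ at $V=0.99$. The violation found in Ref. [2] disappears at $V=\sqrt{2/3}$. There Eq. (3) still gives $0.18$, more than the noiseless optimum for binary classical variables.

*Discussion—* In the teleportation scenario with a binary treatment and shared randomness, the supremum of the violation is $0$ for separable states and $1$ for all others. The quantum outcome also permits a new kind of error. Classical inference can report a causal arrow that does not exist, which by Result 3 never happens for a classical outcome.

Unlike those of Ref. [2], our statements are not device-independent, since the preparation of $X$ and the tomography of $B$ are trusted. The classical explanations of our arrow-free experiments are also fine-tuned in the sense of Ref. [16], because $B$ is independent of $X$. Causal bounds in the style of Ref. [1] do not exclude such models.

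We have not settled whether every mixed entangled state can approach $v=1$ without shared randomness. The best exponent in Result 1 and the exact coefficient of $\sqrt\eta$ in Result 4 also remain open.

## Appendix

**Notations:** We write $[u]=|u\rangle\langle u|$, also for unnormalized vectors, and $\bar a=1-a$. An operator is *separable* if it is a sum of products of positive operators. These operators form a closed convex cone with the identity in its interior.

When Bob's space is $\mathbb C|\varnothing\rangle\oplus\mathbb C^{d'}$, we write $\Pi=[\varnothing]$ for the vacuum and $Q$ for the projector onto $\mathbb C^{d'}$. When Alice first reads a classical label $x$ from the instrument, $J_a$ is block diagonal with blocks $J_a^x$.

The tuples $(J_0,J_1,\sigma_0,\sigma_1)$ of Eq. (2) form the convex hull of a compact set in finite dimension. Hence finitely many $\lambda$ suffice, and the minimum defining cACE is attained.

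For $\Phi=\frac1d\sum_{i,j}|ii\rangle\langle jj|$ we use the identity

$$
\operatorname{tr}_{XA'}[(\Phi\otimes I)(\xi\otimes\rho)]=\tfrac1d\operatorname{tr}_{A'}[(\xi^T\otimes I)\rho]. \tag{4}
$$

### A. Proof of Result 1

Restricting to the support, we may assume $\rho_B>0$. Let $r>0$ be the least number for which

$$
S=\rho+r\,I\otimes Q
$$

is separable. Put $T=\operatorname{tr}S=1+rdd'$ and $S_B=\operatorname{tr}_XS=\rho_B+rd\,Q$.

The operator $S$ lies on the boundary of the separable cone of $\mathbb C^d\otimes\mathbb C^{d'}$. So there is a Hermitian $W\ne0$ that is nonnegative on the cone and has $\operatorname{tr}WS=0$. Product projectors span the Hermitian operators, so the positive operator $\langle\beta|W|\beta\rangle$ on $\mathbb C^d$ is nonzero for some unit vector $\beta\in\mathbb C^{d'}$. After rescaling $W$, there is a unit vector $\psi$ with

$$
\langle\beta|W|\beta\rangle\ge[\psi]. \tag{5}
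$$

**Part 1. The quantum model.** For small $t>0$ define

$$
h=\frac{1-tT-rt^2}{2+t},\qquad u=\sqrt h\,|\varnothing\rangle,\qquad w=\sqrt{rt}\,\beta,
$$

$$
\phi=\sqrt{1+t}\,u+\sqrt t\,w,\qquad \chi=\sqrt t\,u+\sqrt{1+t}\,w .
$$

Then $\|\phi\|^2=1-h-tT$ and $[\phi]+[w]=[u]+[\chi]$. The operator $\nu=[\chi]+rt\,Q-[w]$ is positive and satisfies

$$
[u]+\nu=[\phi]+rt\,Q. \tag{6}
$$

Put $q=1-h-\operatorname{tr}\nu=h+tT-rtd'$. Both $h$ and $q$ tend to $1/2$ as $t\to0$.

The instrument space is $\mathbb C\oplus\mathbb C^d$. Alice first checks whether the $d$-dimensional probe is absent ($x=0$) or present ($x=1$). The shared trit selects one of three branches.

| Probability | Bob outputs | Alice outputs $a=0$ |
|---|---|---|
| $h$ | $\Pi$ | always |
| $\operatorname{tr}\nu$ | $\nu/\operatorname{tr}\nu$ | exactly when $x=1$ |
| $q$ | his share of $\rho$ | exactly when $x=1$ and the effect $(td/q)\Phi$ occurs |

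The last effect is valid for small $t$, and Bob never uses $a$. By Eqs. (4) and (6),

$$
\begin{aligned}
J_0^0&=[u], & J_0^1&=I\otimes[\phi]+tS,\\
J_1^0&=\nu+q\rho_B,\qquad & J_1^1&=q\,I\otimes\rho_B-t\rho .
\end{aligned} \tag{7}
$$

**Part 2. A classical model exists.** Write $S=\sum_iP_i\otimes\tau_i$ with rank-one projectors $P_i$ and $\tau_i\ge0$, so that $\sum_i\tau_i=S_B$. Take the following values of $\lambda$.

| $\lambda$ | $E_{0\vert\lambda}$ at $x=0$ | $E_{0\vert\lambda}$ at $x=1$ | $\tau_{0\vert\lambda}$ | $\tau_{1\vert\lambda}$ |
|---|---|---|---|---|
| I | $1$ | $0$ | $[u]$ | $(q-t)\rho_B-rt(d-1)Q$ |
| II | $0$ | $I$ | $[\phi]$ | $\nu+q\rho_B-tS_B$ |
| $i$ | $0$ | $P_i$ | $t\tau_i$ | $t\tau_i$ |

All entries are positive for small $t$, since $\rho_B>0$. In each row the two outputs have equal trace, namely $h$, $1-h-tT$ and $t\operatorname{tr}\tau_i$ respectively. These weights sum to $1$.

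The blocks $J_0^0$, $J_0^1$ and $J_1^0$ can be read off the table and agree with Eq. (7). The last block is

$$
I\otimes\big((q-t)\rho_B-rt(d-1)Q\big)+t\,(I\otimes S_B-S)=q\,I\otimes\rho_B-t\rho .
$$

**Part 3. A bound for all classical models.** Define

$$
\gamma=t\sqrt{\frac{r}{(1+t)h}},\qquad L=Q-\gamma\,|\beta\rangle\langle\varnothing|,\qquad \widetilde W=(I\otimes L^\dagger)W(I\otimes L),
$$

and let $\kappa=\|\operatorname{tr}_XW\|_\infty$. The map $L$ is the identity on $\mathbb C^{d'}$, and $L\phi=0$.

Consider any classical model on these spaces, whose process $J$ need not be that of Eq. (7). Fix $\lambda$. Let $e\in[0,1]$ and $0\le E\le I$ be the two diagonal blocks of $E_{0|\lambda}$, and put $f=\langle\psi|E|\psi\rangle$.

Since $W$ is nonnegative on products, $W_E=\operatorname{tr}_X[W(E\otimes I)]$ satisfies $0\le W_E\le\kappa Q$. By Eq. (5), $\langle\beta|W_E|\beta\rangle\ge f$.

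Every vector $z$ of Bob's satisfies $\gamma\langle\varnothing|z\rangle\beta=Qz-Lz$. The triangle inequality for the seminorm defined by $W_E$ gives

$$
\gamma^2f\,|\langle\varnothing|z\rangle|^2\le2\kappa\|Qz\|^2+2\langle Lz|W_E|Lz\rangle .
$$

Sum this over a spectral decomposition of $\tau_{0|\lambda}$ and multiply by $e$. Using $e\le1$ in the last term, which is nonnegative, and summing over $\lambda$, we get

$$
\sum_\lambda e_\lambda f_\lambda\operatorname{tr}\Pi\tau_{0|\lambda}\le\frac2{\gamma^2}\Big(\kappa\operatorname{tr}QJ_0^0+\operatorname{tr}\widetilde WJ_0^1\Big). \tag{8}
$$

Next, all $e,f,\pi_0,\pi_1\in[0,1]$ satisfy

$$
\pi_0-\pi_1\ge(e+f)\pi_0-(2-e-f)\pi_1-e(1-\pi_0)-2ef\pi_0 .
$$

Indeed, the right side is affine in each of $e$ and $f$. At $(e,f)=(0,0),(1,0),(0,1),(1,1)$ it equals $-2\pi_1$, $2\pi_0-\pi_1-1$, $\pi_0-\pi_1$ and $\pi_0-1$.

Apply this with $\pi_a=\operatorname{tr}\Pi\tau_{a|\lambda}/p(\lambda)$ and average over $\lambda$. The left side becomes $\operatorname{tr}\Pi(\sigma_0-\sigma_1)\le\mathrm{ACE}$. Writing $J_a^\psi=\langle\psi|J_a^1|\psi\rangle$ and using Eq. (8), we obtain the linear causal bound

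$$
\mathrm{ACE}\ge\operatorname{tr}\Pi\big(J_0^0+J_0^\psi-J_1^0-J_1^\psi\big)-\Big(1+\frac{4\kappa}{\gamma^2}\Big)\operatorname{tr}QJ_0^0-\frac4{\gamma^2}\operatorname{tr}\widetilde WJ_0^1 . \tag{9}
$$

For the process (7), we have $\operatorname{tr}QJ_0^0=0$ and $\operatorname{tr}\widetilde WJ_0^1=t\operatorname{tr}WS=0$. The first term equals $h+(1+t)h-th$. Hence

$$
\mathrm{cACE}\ge2h=1-O(t).
$$

The spurious effect is thus visible in the single binary measurement $(\Pi,Q)$.

Finally, the coefficients of Eq. (9) are $O(t^{-2})$ and the dimensions are fixed. Therefore $v_\eta\ge1-O(t+\eta/t^2)$, with constants depending only on $\rho$. Take $t=\eta^{1/3}$. ∎

### B. Proof of Result 2

Restricting to supports, assume $\rho_A>0$ and $\rho_B>0$.

**Part 1. Every entangled state.** For Hermitian $M$ on $XA'$, let $K(M)$ be the operator $J_a$ that Eq. (1) assigns to $M_a=M$ and the identity channel. The map $K$ is linear, with

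$$
K(d\Phi)=\rho,\qquad K(P^T\otimes H)=P\otimes\operatorname{tr}_{A'}[(H\otimes I)\rho].
$$

We first find $M\ge0$ and a traceless Hermitian $\Delta$ such that

$$
K(M)\ \text{is not separable, but}\ S=K(M)+I\otimes\Delta\ \text{is separable}. \tag{10}
$$

Let $\rho_z=z\rho+(1-z)\rho_A\otimes\rho_B$, and fix $0<z_*<1$ with $\rho_{z_*}$ entangled. Then $\rho_z=K(M_z)$ for $M_z=zd\Phi+(1-z)\rho_A^T\otimes I$. These operators are uniformly positive definite for $0\le z\le z_*$.

Choose a basis of the Hermitian operators on $\mathbb C^d$ consisting of positive definite $P_i$, with dual basis $\hat P_i$. Put $H_i=\hat P_i-\operatorname{tr}(\hat P_i\rho_A)I$ and $\Delta_i=\operatorname{tr}_{A'}[(H_i\otimes I)\rho]$. Each $\Delta_i$ is traceless, and

$$
\rho-\rho_A\otimes\rho_B=\sum_iP_i\otimes\Delta_i=\sum_iK(P_i^T\otimes H_i).
$$

Walk from $\rho_0$ to $\rho_{z_*}$ in $n$ rounds, adding in each round the terms $(z_*/n)P_i\otimes\Delta_i$ one at a time. Every point visited has the form $K(M_z+O(1/n))$, and for large $n$ the argument is positive.

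Some step leads from a separable operator to a nonseparable one. Conjugate both by the corresponding $P_i^{-1/2}\otimes I$. This conjugates the argument of $K$ by the transposed operator, so the argument stays positive, and we obtain (10).

Now take $t>0$ small. Without a probe, Alice outputs $1$. With a probe, she outputs $1$ with effect $tM$. Bob keeps his share if $a=0$ and replaces it by $\rho_B$ if $a=1$. Both do-states equal $\rho_B$, and

$$
J_0^0=0,\quad J_1^0=\rho_B,\quad J_0^1=I\otimes\rho_B-tK(M),\quad J_1^1=t\,(\operatorname{tr}_BK(M))\otimes\rho_B .
$$

For a classical model, write $S=\sum_jR_j\otimes\tau_j$ with rank-one projectors $R_j$. For all $\lambda$, let Alice output $1$ at $x=0$, and let $\tau_{1|\lambda}=p(\lambda)\rho_B$.

- For $\lambda=j$, take $E_{1|\lambda}=R_j$ at $x=1$, and $\tau_{0|\lambda}=t\tau_j$.
- For one further value, Alice outputs $0$ at $x=1$, and $\tau_{0|\lambda}=\rho_B+t\Delta-t\operatorname{tr}_XS$. This is positive for small $t$.

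Since $\operatorname{tr}\Delta=0$, the weights sum to $1$ and $\operatorname{tr}_BS=\operatorname{tr}_BK(M)$. All four blocks are reproduced.

In any classical model, $\sigma_1\ge J_1^0$ forces $\sigma_1=\rho_B$. Also, $I\otimes\sigma_0-J_0^1$ is separable by Eq. (2). If $\sigma_0=\sigma_1$, this operator equals $tK(M)$, contradicting (10). The minimum is attained, so $\mathrm{cACE}>0$.

**Part 2. Pure states.** Now $d'\ge2$ is the Schmidt rank. Choose states $\omega_1,\dots,\omega_n$ whose convex hull contains a neighborhood of $\rho_B$ in the state space. For small $\delta>0$, every unit vector $\phi$ then satisfies

$$
\rho_B-\delta[\phi]=\sum_jg_j(\phi)\,\omega_j,\qquad g_j(\phi)\ge0,\quad\sum_jg_j(\phi)=1-\delta .
$$

Choose pairwise nonparallel unit vectors $\phi_1,\dots,\phi_N$. On input $x$, Alice outputs $0$ with effect $\delta(\rho_B^{-1/2}[\phi_x]\rho_B^{-1/2})^T$, written in the Schmidt bases. Bob keeps his share with probability $\ell=(1-2\delta)/(N\delta)$ and otherwise outputs the vacuum. Thus

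$$
J_0^x=\ell\delta[\phi_x]+(1-\ell)\delta\,\Pi,\qquad J_1^x=\ell(\rho_B-\delta[\phi_x])+(1-\ell)(1-\delta)\Pi .
$$

This process has the following classical model, in which Bob outputs the vacuum unless stated otherwise.

- For each $y\le N$, with weight $\ell\delta$, Alice outputs $0$ exactly when $x=y$. On $a=0$ Bob outputs $[\phi_y]$.
- For each $j\le n$, with weight $\ell$, Alice outputs $1$ with probability $g_j(\phi_x)$. On $a=1$ Bob outputs $\omega_j$.
- With weight $(1-\ell)\delta-\ell(n-1+\delta)$, Alice always outputs $0$.
- With weight $(1-\ell)(1-\delta)-(N-1)\ell\delta$, Alice always outputs $1$.

The weights sum to $1$. They are nonnegative for large $N$, since the last two tend to $\delta$.

Now take any classical model, and let $G$ be the set of $\lambda$ with $Q\tau_{0|\lambda}Q\ne0$. If $\lambda\in G$ and $p(0|x,\lambda)>0$, then $Q\tau_{0|\lambda}Q$ is proportional to $[\phi_x]$. This can hold for at most one $x$. Therefore

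$$
p(G)\ge\operatorname{tr}Q\sigma_0\ge\sum_x\operatorname{tr}QJ_0^x=1-2\delta .
$$

Each $\lambda\in G$ gives $a=1$ with certainty for at least one of $x=1,2$. Hence

$$
\operatorname{tr}Q\sigma_1\le\operatorname{tr}Q(J_1^1+J_1^2)+1-p(G)\le2\ell+2\delta .
$$

So $\mathrm{cACE}\ge1-4\delta-2\ell$. Choose $\delta$ small and then $N$ large. ∎

### C. Proof of Result 3

**Part 1. Necessity.** It suffices to reproduce the process and the do-states classically for each value of the shared randomness.

Suppose the instrument is classical and Bob's conditional states, before his channel, are $\sum_\lambda p(a|x,\lambda)\tau_\lambda$. Then take $\tau_{a|\lambda}=\mathcal N_a(\tau_\lambda)$.

Suppose instead that the outcome is classical, so that $\mathcal N_0$ and $\mathcal N_1$ are two measurements. If they do not steer, they leave Alice with $\sum_\lambda p(\lambda)p(b|a,\lambda)\rho_\lambda$. Let Alice prepare $\rho_\lambda$ herself and perform her original measurement, and let Bob sample $p(b|a,\lambda)$.

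Finally, an arrow-free model with a classical outcome has $J_a=\sum_bJ_{a,b}\otimes[b]$ with $J_{0,b}+J_{1,b}=p(b)I$. Take $\lambda=b$ and $E_{a|b}=J_{a,b}/p(b)$, and let Bob output $b$. This classical model has zero ACE.

**Part 2. Sufficiency in (i).** Let $\zeta_{a|x}$, $x=1,\dots,m$, be conditional states of Bob that demonstrate steering. Add a trivial setting with $\zeta_{0|0}=\rho_B$ and $\zeta_{1|0}=0$. Extend Bob's space $\mathbb C^{d'}$ by two orthogonal pure flags $R_0,R_1$.

With probability $t$, Alice measures and Bob outputs his share. Otherwise they use a shared fair bit $s$: Alice outputs $s$ and Bob outputs $R_s$. This model is arrow-free, with

$$
J_a^x=t\,\zeta_{a|x}+\tfrac{1-t}2R_a .
$$

Take $t=1/(2m+1)$. For each pair $(a,x)$, introduce a value of $\lambda$ with weight $t\operatorname{tr}\zeta_{a|x}$. For this value, Alice outputs $a$ on input $x$ and $\bar a$ on all other inputs. Bob outputs the normalized $\zeta_{a|x}$ on treatment $a$, and $R_{\bar a}$ on treatment $\bar a$.

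The part of $J_a^x$ not yet reproduced is $R_a$ times

$$
\tfrac{1-t}2-t\sum_{x'\ne x}\operatorname{tr}\zeta_{\bar a|x'}\ \ge0 .
$$

Summed over $a$, these coefficients give the unused weight $1-(m+1)t$. One more value of $\lambda$, with Bob outputting $R_a$ on treatment $a$, therefore completes a classical model.

Suppose some classical model had $\sigma_0=\sigma_1=\sigma$. Then $\sigma\ge J_0^0$ and $\sigma\ge J_1^0$. These two operators have orthogonal supports and total trace $1$, so $Q\sigma Q=t\rho_B$. The operators $\tau_\lambda=Q\tau_{0|\lambda}Q/t$ then satisfy

$$
\sum_\lambda\tau_\lambda=\rho_B,\qquad\sum_\lambda p(0|x,\lambda)\tau_\lambda=\zeta_{0|x}.
$$

By subtraction they also reproduce $\zeta_{1|x}$, which contradicts steering. Hence $\mathrm{cACE}>0$. ∎

### D. Proof of Result 4

**Part 1. The upper bound.** Let $\sigma_a$ be the true do-states and $q=\mathrm{qACE}$. Replacing $M_a$ by $I-M_a$ in Eq. (1) shows that $I\otimes\sigma_a-J_a\ge0$.

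Take an optimal classical model, with do-states $\omega_a$ and ACE $c$, and put $\epsilon=1-c+q=1-v$. Let $\Pi_0$ project onto the positive part of $\omega_0-\omega_1$, and let $\Pi_1=I-\Pi_0$. Then

$$
\operatorname{tr}\Pi_1\omega_0+\operatorname{tr}\Pi_0\omega_1=1-c .
$$

We deform this model so that its ACE drops much faster than its process changes. For $0<k\le1$, put $g=1/k-k$ and $F_a=\sqrt k\,\Pi_a+\Pi_{\bar a}/\sqrt k$. Keep Alice's POVMs and replace Bob's outputs by

$$
\tilde\tau_{a|\lambda}=F_a\tau_{a|\lambda}F_a+g\,\Pi_a\tau_{\bar a|\lambda}\Pi_a .
$$

For both values of $a$, the trace is $kp(\lambda)+g\operatorname{tr}\Pi_1\tau_{0|\lambda}+g\operatorname{tr}\Pi_0\tau_{1|\lambda}$.

For each $s\in\{0,1\}$, add a value of $\lambda$ for which Alice always outputs $s$, and Bob's weighted output is $(1-k)\Pi_s\sigma_s\Pi_s$ for both treatments. The result is an unnormalized classical model of total weight

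$$
Z\le k+g(1-c)+(1-k)(1+q)\le1+g\epsilon ,
$$

where we used $1-k\le g$. With the projectors acting on $B$, its process satisfies

$$
\tilde J_a-J_a=(1-k)\,\Pi_a(I\otimes\sigma_a-J_a)\Pi_a+\Big(\frac1k-1\Big)\Pi_{\bar a}J_a\Pi_{\bar a}+g\sum_\lambda E_{a|\lambda}\otimes\Pi_a\tau_{\bar a|\lambda}\Pi_a\ \ge0 .
$$

Thus $Z\ge1$, and $\tilde J/Z$ is a mixture of $J$, with weight $1/Z$, and another process. Its distance from $J$ is at most $1-1/Z\le g\epsilon$.

We next compare the new do-states $\tilde\omega_0$ and $\tilde\omega_1$. The added values of $\lambda$ cancel in their difference. The off-diagonal blocks of the difference equal those of $\omega_0-\omega_1$, which vanish. The first diagonal block is

$$
\Pi_0\big(k\omega_0+g\omega_1-\omega_1/k\big)\Pi_0=k\,\Pi_0(\omega_0-\omega_1)\Pi_0,
$$

and the second is analogous. So the normalized model has ACE $kc/Z\le kc$.

If $\epsilon=0$, then $c=1$, and the new model reproduces $J$ exactly with ACE $k$. For $k<1$ this contradicts optimality. Hence $v<1$.

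If $\epsilon\ge1$, then $v_\eta\le v\le0$ and there is nothing more to prove. Otherwise choose $k$ with $g\epsilon=\eta$. Then $v_\eta\le kc-q\le y$, where $y=k(1-\epsilon)$. By the arithmetic-geometric mean inequality,

$$
2\eta y=2\epsilon(1-\epsilon)(1-k^2)\le4\epsilon(1-\epsilon)(1-k)\le\big(\epsilon+(1-\epsilon)(1-k)\big)^2=(1-y)^2 .
$$

Since $y\le1$, this gives $y\le1+\eta-\sqrt{2\eta+\eta^2}\le1-\sqrt{2\eta}+\eta$.

**Part 2. The qubit example.** Let $\mathsf X,\mathsf Z$ be Pauli matrices. For a binary classical instrument and a qubit outcome, define

$$
C_{\mathsf X}=\tfrac12\sum_{a,x}(-1)^{a+x}\operatorname{tr}\mathsf XJ_a^x,\qquad C_{\mathsf Z}=\tfrac12\sum_{a,x}(-1)^a\operatorname{tr}\mathsf ZJ_a^x .
$$

We claim that every classical model satisfies, for every real $m\ge3/2$,

$$
\mathrm{ACE}\ge\tfrac12\operatorname{tr}\mathsf Z(\sigma_0-\sigma_1)\ge\sqrt{2m-3}\,C_{\mathsf X}+(m-1)(C_{\mathsf Z}-1). \tag{11}
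$$

By linearity, it suffices to check the second inequality for a single $\lambda$ with a deterministic response of Alice. Put $z_a=(-1)^a\operatorname{tr}\mathsf Z\sigma_a$, so that the middle expression is $(z_0+z_1)/2$.

- If Alice always outputs $a$, then $C_{\mathsf X}=0$ and $C_{\mathsf Z}=z_a$. The right side is at most $(z_a-1)/2\le(z_0+z_1)/2$.
- Otherwise $C_{\mathsf Z}=(z_0+z_1)/2$, and $(C_{\mathsf X},C_{\mathsf Z})$ is an average of two vectors in the unit disk. The Cauchy–Schwarz inequality gives $\sqrt{2m-3}\,C_{\mathsf X}+(m-2)C_{\mathsf Z}\le m-1$, as required.

Now let the source be $V\Phi+(1-V)I/4$. Alice measures $O_x=\cos\theta\,\mathsf Z+(-1)^x\sin\theta\,\mathsf X$, and Bob outputs his qubit. Then

$$
J_a^x=\tfrac14\big(I+(-1)^aVO_x\big),\qquad(C_{\mathsf X},C_{\mathsf Z})=V(\sin\theta,\cos\theta).
$$

This process is observably classical: take a fair bit $\lambda$, with $a=x\oplus\lambda$ and $\tau_{a|\lambda}=J_a^{a\oplus\lambda}$.

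Choose $(\sin\theta,\cos\theta)$ in the direction of $(\sqrt{2m-3},\,m-1)$. The right side of Eq. (11) becomes

$$
V\sqrt{m^2-2}-m+1. \tag{12}
$$

For $1/3\le V<1$ we may take $m=\sqrt{2/(1-V^2)}$, which gives Eq. (3).

Finally, use the noiseless ebit. Up to a constant, the right side of Eq. (11) is an average over $x$ of expectation values of observables of norm $\sqrt{m^2-2}$. Moving the process by a distance $\eta$ lowers it by at most $2\eta\sqrt{m^2-2}$. This leaves expression (12) with $V=1-2\eta$. Choosing $m$ and $\theta$ for that value of $V$ gives

$$
v_\eta\ge1-\sqrt{8\eta(1-\eta)}\ge1-\sqrt{8\eta}.
$$

∎

## References

[1] A. Balke and J. Pearl, *Bounds on treatment effects from studies with imperfect compliance*, J. Am. Stat. Assoc. **92**, 1171 (1997).

[2] M. Gachechiladze, N. Miklin and R. Chaves, *Quantifying causal influences in the presence of a quantum common cause*, Phys. Rev. Lett. **125**, 230401 (2020), arXiv:2007.01221.

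[3] J. Henson, R. Lal and M. F. Pusey, *Theory-independent limits on correlations from generalized Bayesian networks*, New J. Phys. **16**, 113043 (2014).

[4] I. Agresti *et al.*, *Experimental test of quantum causal influences*, arXiv:2108.08926.

[5] N. Miklin, M. Gachechiladze, G. Moreno and R. Chaves, *Causal inference with imperfect instrumental variables*, J. Causal Inference **10**, 45 (2022).

[6] D. Poderini, R. Nery, G. Moreno, S. Zamora, P. Lauand and R. Chaves, *Observational-interventional Bell inequalities*, arXiv:2404.05015.

[7] T. Van Himbeeck *et al.*, *Quantum violations in the Instrumental scenario and their relations to the Bell scenario*, Quantum **3**, 186 (2019).

[8] R. V. Nery, M. M. Taddei, R. Chaves and L. Aolita, *Quantum steering beyond instrumental causal networks*, arXiv:1712.08624.

[9] L. Hutter, R. Chaves, R. V. Nery, G. Moreno and D. J. Brod, *Quantifying quantum causal influences*, arXiv:2210.04306.

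[10] F. Buscemi, *All entangled quantum states are nonlocal*, Phys. Rev. Lett. **108**, 200401 (2012).

[11] D. Cavalcanti, P. Skrzypczyk and I. Šupić, *All entangled states can demonstrate non-classical teleportation*, Phys. Rev. Lett. **119**, 110501 (2017), arXiv:1607.03249.

[12] G. Vidal and R. Tarrach, *Robustness of entanglement*, Phys. Rev. A **59**, 141 (1999).

[13] H. M. Wiseman, S. J. Jones and A. C. Doherty, Phys. Rev. Lett. **98**, 140402 (2007).

[14] Y. Zhang and E. Chitambar, Phys. Rev. Lett. **132**, 250201 (2024); M. J. Renner, Phys. Rev. Lett. **132**, 250202 (2024).

[15] M. T. Quintino, T. Vértesi and N. Brunner, Phys. Rev. Lett. **113**, 160402 (2014); R. Uola, T. Moroder and O. Gühne, Phys. Rev. Lett. **113**, 160403 (2014).

[16] C. J. Wood and R. W. Spekkens, New J. Phys. **17**, 033002 (2015).
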